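\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SE}{\text{\normalfont Exp-SE}}

\title{A Short Proof of the\\ Spurious Decomposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observing a variable $X$ and intervening on it usually lead to different predictions for an outcome $Y$. A theorem of Plecko and Bareinboim splits the difference into one term for each exogenous variable that confounds $X$ and $Y$. We derive this theorem, for Markovian and Semi-Markovian models, from one observation: their operation of partial abduction is inverse propensity weighting, so any two sets of variables with the same propensity give the same result. The complete proof takes a few lines and uses neither d-separation nor do-calculus. The same observation yields their Markovian identification formula. Their Semi-Markovian identification condition, as stated in the arXiv version, turns out not to be sufficient. We give a counterexample and replace the condition by an exact one.
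\end{abstract}

\section{Introduction}

When an association is not fully accounted for by causation, it is natural to ask where the remainder comes from. For a treatment $X$ and an outcome $Y$, the remainder is measured by the \emph{experimental spurious effect}
\begin{equation}
  \SE_x(y) = P(y\mid x)-P(y\mid do(x)).
\end{equation}
Following work on covariances by Zhang and Bareinboim \cite{ZB}, Plecko and Bareinboim \cite{PB} decomposed this quantity non-parametrically.\footnote{All references to \cite{PB} are to the arXiv version of June 2023. As we recall it, the proceedings version restates Thm.~4 and also forbids $X$ from being a child of the set in question. We have not checked that text, make no claim about it, and claim no priority for this exclusion.} They condition on $X=x$ while a set $S$ of exogenous variables keeps its prior distribution. We call such a set \emph{frozen}, and follow them in writing $P(y\mid x^S)$ for the result. Their main theorem \cite[Thm.~3, with Thm.~1 as the Markovian case]{PB} concerns the set $T$ of exogenous variables that confound $X$ and $Y$. It says that when the members of $T$ are frozen one by one, the successive changes add up to $\SE_x(y)$.

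The sum telescopes, so the whole content of the theorem is the equality
\begin{equation}\label{eq:end}
  P(y\mid x^T)=P(y\mid do(x)).
\end{equation}
In \cite{PB}, this is worked out in an example and then used in the general proofs without argument. It can be supplied by the criterion of adjusting for all common causes \cite[Cor.~8.2.3]{CHKSS}, \cite[Prop.~2]{GLZ}. That route, as carried out in \cite{GLZ}, builds a counterfactual graph, proves a d-separation in it, and appeals to the soundness of d-separation. The two identification theorems of \cite{PB} have separate proofs. The Semi-Markovian one uses a three-way partition of the latent variables and three independence claims.

We replace all of these arguments by one lemma about the mechanism of $X$. Its ingredients are classical. Inverse probability weighting goes back to Horvitz and Thompson \cite{HT}. That an adjustment formula depends on its covariates only through the propensity score is due to Rosenbaum and Rubin \cite{RR}, and the closest statement to ours is that of Pearl and Paz \cite[Lemma~2 and App.~C]{PP}. Reading ignorability off the structural equations of a particular model is also a familiar device \cite[Sec.~5.2]{Bai}. What we add is the application of these ideas to sets of \emph{exogenous} variables, where equality of propensities is immediate from independence. No cited result is used in our proofs. The paper contains the following:
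\begin{enumerate}
\item[(i)] a short, complete proof of the decomposition theorem for Markovian and Semi-Markovian models (Thms.~\ref{thm:m} and~\ref{thm:sm}), from a single lemma (Lem.~\ref{lem});
\item[(ii)] a derivation of the identification formulas from the same lemma (Thms.~\ref{thm:mid} and~\ref{thm:id}(a));
\item[(iii)] a counterexample to \cite[Thm.~4]{PB}, which therefore cannot be proved as stated, and a converse showing that our replacement loses no true case (Thm.~\ref{thm:id}(c)).
\end{enumerate}

\section{Preliminaries}

A structural causal model (SCM) \cite{Pearl} has finitely many observed variables $V$ and mutually independent exogenous variables $U$. Each observed variable is a function of its parents in an acyclic diagram on $U\cup V$, in which the members of $U$ have no parents. As in \cite[Def.~5]{PB}, a bidirected edge stands for a shared exogenous parent. An exogenous variable with only one child is \emph{private}. The model is \emph{Markovian} if each observed variable has exactly one exogenous parent, which is private. The general case is called \emph{Semi-Markovian}. Every variable counts as its own ancestor. Like \cite{PB}, we use discrete notation; Rem.~\ref{rem:general} covers general state spaces.

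Fix distinct $X,Y\in V$. Replacing the equation of $X$ by $X=x$ turns $Y$ into the potential response $Y_x$, and we write $P(y_x)=P(y\mid do(x))=P(Y_x=y)$. When $X=x$, the solution of the original equations also solves the new ones, so $Y=Y_x$. Put
\begin{align*}
  A&=\{\text{exogenous variables with a directed path to } X\},\\
  B&=\{\text{exogenous variables with a directed path to } Y \text{ that avoids } X\},\\
  T&=A\cap B.
\end{align*}
Substituting the equations into one another shows that \emph{$X$ is a function of $A$ and $Y_x$ is a function of $B$}. The set $T$ is precisely the set $U_{sToT}$ of tops of spurious treks in \cite[Defs.~3 and~4]{PB}. A \emph{confounder} is an observed variable other than $X$ that has directed paths of both kinds.

\section{Foundations: Partial Abduction as Weighting}

Partial abduction \cite[Def.~1]{PB} draws a frozen set $S\subseteq U$ from its prior, and then draws $U\setminus S$ from its conditional law given $S$ and $X=x$. The probability of $Y=y$ is then $\sum_s P(s)P(y\mid x,s)$. It is useful to allow any random vector in place of $S$.

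\begin{definition}[Partially abducted probability]
A random vector $W$ satisfies \emph{overlap} if $P(x\mid W)>0$ almost surely. In that case, let
\begin{equation}\label{eq:def}
  P(y\mid x^W)=\sum_w P(w)\,P(y\mid x,w).
\end{equation}
\end{definition}

Overlap says only that the conditional probabilities in Eq.~\ref{eq:def} are defined. It passes from a set $S$ to any subset $S'$, because $P(x\mid S')=\E[P(x\mid S)\mid S']$. Since $P(w)P(y\mid x,w)=P(x,y,w)/P(x\mid w)$, we can rewrite the definition as
\begin{equation}\label{eq:ipw}
  P(y\mid x^W)=\E\left[\frac{\ind(X=x,\,Y=y)}{P(x\mid W)}\right].
\end{equation}
Thus $W$ matters only through the propensity $P(x\mid W)$. This suggests keeping only the part of a frozen set that the mechanism of $X$ uses.

\begin{definition}[Summary]
A random vector $W$ \emph{summarizes} $S\subseteq U$ if $W$ is a function of $S$, and $X$ is a function of $(W,\,U\setminus S)$.
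\end{definition}

\begin{lemma}[Replacing a set by a summary]\label{lem}
If $W$ summarizes $S$, then $P(x\mid S)=P(x\mid W)$. Hence, if either satisfies overlap, both do, and
\[
  P(y\mid x^S)=P(y\mid x^W).
\]
\end{lemma}

The lemma assumes nothing about $Y$, which is why no back-door path or collider will have to be examined. Tab.~\ref{tab} lists its uses.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Frozen set & Summary & Result\\
\midrule
$B$ & $T$ & decomposition (Thms.~\ref{thm:m}, \ref{thm:sm})\\
$U_{[i]}$ & $Z_{[i]}$ & Markovian identification (Thm.~\ref{thm:mid})\\
closed $S$ & $W_S$ & Semi-Markovian identification (Thm.~\ref{thm:id}(a))\\
\bottomrule
\end{tabular}
\caption{The applications of Lem.~\ref{lem}, in the notation of Sec.~\ref{sec:main}.}
\label{tab}
\end{table}

\section{Spurious Decompositions and Their Identification}\label{sec:main}

We number the theorems as in \cite{PB}. The first three are theirs, and the fourth replaces theirs. Proofs are collected in Appendix~\ref{app:proofs}, where Secs.~\ref{app:lem} and~\ref{app:dec} make up the entire proof of the main theorem.

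\subsection{The Markovian case}

Let $Z_1,\dots,Z_k$ be the confounders in a topological order, with exogenous parents $U_1,\dots,U_k$. The subscript $[i]$ selects the first $i$ entries of a list, and $-[i]$ selects the others.

\begin{theorem}[Markovian decomposition]\label{thm:m}
In a Markovian model in which $U_{[k]}$ satisfies overlap,
\[
  \SE_x(y)=\sum_{i=0}^{k-1}\Big[P(y\mid x^{U_{[i]}})-P(y\mid x^{U_{[i+1]}})\Big].
\]
\end{theorem}

Although the terms are defined through latent variables, the data determine them.

\begin{theorem}[Markovian identification]\label{thm:mid}
In a Markovian model in which $U_{[i]}$ satisfies overlap,
\[
  P(y\mid x^{U_{[i]}})=\sum_{z_{[i]}}P(y\mid x,z_{[i]})P(z_{[i]})
  =\sum_z P(y\mid x,z)\,P(z_{-[i]}\mid x,z_{[i]})\,P(z_{[i]}).
\]
\end{theorem}

\subsection{The Semi-Markovian case}

The main theorem puts no restriction on the diagram or on the order of freezing.

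\begin{theorem}[Semi-Markovian decomposition]\label{thm:sm}
Let $U_1,\dots,U_m$ list $T$ in any order, and let $T$ satisfy overlap. Then $P(y\mid x^T)=P(y_x)$, and
\begin{equation}\label{eq:dec}
  \SE_x(y)=\sum_{i=0}^{m-1}\Big[P(y\mid x^{U_{[i]}})-P(y\mid x^{U_{[i+1]}})\Big].
\end{equation}
\end{theorem}

Overlap is implicit in \cite{PB}, since the last term is otherwise undefined. Rem.~\ref{rem:general} shows how to dispense with it.

We now turn to identification. From here on, each observed variable has a private exogenous parent, possibly in addition to shared ones. We call $P(y\mid x^S)$ \emph{identifiable} if any two SCMs with the given diagram, the same law of $V$, and overlap for $S$ agree on it for all $y$. The diagram does not fix the state spaces.

\begin{definition}[Closed set]
For $S\subseteq T$, let $W_S$ be the set of children of $S$ that are ancestors of $X$. The set $S$ is \emph{closed} if it contains every exogenous ancestor of $W_S$.
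\end{definition}

The private parent $U_X$ of $X$ is not in $T$. Therefore a set that contains a parent of $X$ is never closed.

\begin{theorem}[Semi-Markovian identification]\label{thm:id}
Let $S\subseteq T$, and consider the models in which $S$ satisfies overlap.
\begin{enumerate}
\item[(a)] If $S$ is closed, then $P(y\mid x^S)=\sum_w P(y\mid x,W_S=w)\,P(W_S=w)$.
\item[(b)] If $S=T$, then $P(y\mid x^S)$ is identifiable exactly when $P(y_x)$ is identifiable in these models.
\item[(c)] If $S$ is not closed and $S\neq T$, then $P(y\mid x^S)$ is not identifiable.
\end{enumerate}
\end{theorem}

In words, the full set $T$ poses the classical problem of identifying a causal effect \cite{Pearl,SP}, and every proper subset is decided by inspecting ancestors. The two alternatives resemble those found by Pearl and Paz \cite[Thm.~2]{PP} for a different question, namely when two adjustment sets give the same estimand.

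For comparison, \cite[Thm.~4]{PB} uses the anchor set $\mathrm{AS}(S)$, consisting of the children of $S$ other than $X$. It asserts identifiability whenever
\begin{equation}\label{eq:pb}
  Y\notin \mathrm{AS}(S)\qquad\text{and}\qquad S=\{\text{members of } T \text{ that are ancestors of } \mathrm{AS}(S)\}.
\end{equation}
Appendix~\ref{app:ex} refutes this in a diagram to which \cite{PB} applies it. The missing hypothesis is the following.

\begin{corollary}[When the anchor set condition suffices]\label{cor}
Let $S\subsetneq T$ satisfy Eq.~\ref{eq:pb}. Then $P(y\mid x^S)$ is identifiable if and only if every member of $W_S$ is a confounder.
\end{corollary}

\section{Application}

In the COMPAS diagram of \cite[Sec.~5]{PB}, race $X$ has no observed parents and is joined by bidirected edges to sex $Z_1$ and age $Z_2$. The set $T$ consists of the two exogenous variables behind these edges. Each is a parent of $X$, so neither forms a closed set. By Thm.~\ref{thm:id}(c), this diagram does not identify how the spurious effect divides between them. If the bidirected edges are replaced by $Z_1\to X\leftarrow Z_2$, the model is Markovian and Thm.~\ref{thm:mid} identifies the contributions of sex and age. The attribution therefore depends on how the dependence between $X$ and the covariates is modeled.

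\section{Conclusions}

Partial abduction depends on the frozen set only through its propensity (Eq.~\ref{eq:ipw}). Enlarging the frozen set until it determines $Y_x$ proves the decomposition theorem (Thms.~\ref{thm:m}, \ref{thm:sm}). Replacing it by an observed summary proves identification (Thms.~\ref{thm:mid}, \ref{thm:id}(a)). Both steps are instances of Lem.~\ref{lem}, and for proper subsets of $T$ the second reaches every identifiable case (Thm.~\ref{thm:id}(c)).

\appendix

\section{Lemma and Theorem Proofs}\label{app:proofs}

\subsection{Proof of Lem.~\ref{lem}}\label{app:lem}
\begin{proof}
Write $X=g(W,U\setminus S)$ and put $\pi(w)=P\big(g(w,U\setminus S)=x\big)$. Since $U\setminus S$ is independent of $(S,W)$, both $P(x\mid S)$ and $P(x\mid W)$ equal $\pi(W)$. Now apply Eq.~\ref{eq:ipw}.
\end{proof}

\subsection{Proof of Thms.~\ref{thm:m} and~\ref{thm:sm}}\label{app:dec}
\begin{proof}
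The set $T$ summarizes $B$, because $T\subseteq B$ and $X$ is a function of $A\subseteq T\cup(U\setminus B)$. Given $X=x$ and $B=b$, the outcome $Y$ equals the constant $Y_x(b)$. By Lem.~\ref{lem},
\[
  P(y\mid x^T)=P(y\mid x^B)=\sum_b P(b)\,\ind\big(Y_x(b)=y\big)=P(y_x).
\]
The sum in Eq.~\ref{eq:dec} therefore telescopes to $P(y\mid x)-P(y_x)$. In a Markovian model $T=U_{[k]}$, which gives Thm.~\ref{thm:m}.
\end{proof}

\begin{remark}[General state spaces, and failure of overlap]\label{rem:general}
On arbitrary state spaces, the argument of Sec.~\ref{app:lem} applies to every event $\{X\in C\}$. It shows that the law of $X$ given $B$ depends only on $T$, that is, $X$ and $B$ are independent given $T$. As $Y=Y_X(B)$, the function $P(y_x\mid t)$ is then a version of $P(y\mid x,t)$. With this version, Eqs.~\ref{eq:end} and~\ref{eq:dec} also hold when $X$ is continuous or overlap fails, since the intermediate terms cancel whichever versions they use. This agrees with the value assigned in \cite[App.~B.3]{PB}, where $T$ does not satisfy overlap.
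\end{remark}

\subsection{Proof of Thms.~\ref{thm:mid} and~\ref{thm:id}(a),(b)}
\begin{proof}
If $S$ is closed, then $W_S$ is a function of $S$. Expand $X$ by substituting the structural equations, stopping at members of $W_S$. Each equation used belongs to an ancestor of $X$ outside $W_S$, and such a variable has no parent in $S$. So $X$ is a function of $(W_S,U\setminus S)$, and Lem.~\ref{lem} gives (a). Part (b) follows from Thm.~\ref{thm:sm}.

In a Markovian model, $S=U_{[i]}$ has $W_S=Z_{[i]}$. An observed parent of a confounder differs from $X$ by acyclicity, so it is an earlier confounder. Hence $S$ is closed, and (a) is the first equality of Thm.~\ref{thm:mid}. The second is the law of total probability.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:id}(c)}

This converse is not needed for the results above. It combines a parity construction, of the kind common in non-identifiability proofs \cite{SP}, with the fact that adjusting for an instrument changes confounding bias, which is also exploited in \cite{PP}.

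\begin{proof}
Since $S$ is not closed, some $V_*\in W_S$ has a parent $U_a\in S$ and an exogenous ancestor $U_b\notin S$. Choose also $U_c\in T\setminus S$. Let $\alpha,\beta,\gamma,\delta$ be independent fair bits, held by $U_a,U_b,U_c,U_X$ respectively. The last three variables need not be distinct, in which case one variable holds several bits. All other exogenous variables are constant. Thus $S$ holds only $\alpha$.

To \emph{send} a bit along a directed path, give each observed variable on the path, except the last, a coordinate containing a copy of the bit. The mechanism of the last variable can then read it. Different paths use different coordinates, so the paths may intersect.

Send $\beta$ from $U_b$ to $V_*$, and let the mechanism of $V_*$ compute
\begin{equation}\label{eq:zeta}
  \zeta=\alpha \ \text{ in model } \mathcal M_0,\qquad \zeta=\alpha\oplus\beta \ \text{ in model } \mathcal M_1 .
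\end{equation}
Send $\zeta$ from $V_*$ to $X$, send $\gamma$ from $U_c$ to $X$, and send $\gamma$ from $U_c$ to $Y$ along a path avoiding $X$. By acyclicity, $X$ occurs on these four paths only as a last vertex, so it stores no copies. Set
\[
  X=\delta\vee(\zeta\wedge\gamma),
\]
and give $Y$ a first coordinate equal to $\gamma$. Observed variables that have received no coordinate are constant. Take $x=1$. Overlap holds, since $U_X\notin S$ gives $P(x\mid S)\ge 1/2$.

In both models, $V$ is the same function of $(\zeta,\beta,\gamma,\delta)$, and this vector is uniform on $\{0,1\}^4$. So the laws of $V$ agree. Now compare the partially abducted probabilities that the first coordinate of $Y$ is $1$. In $\mathcal M_0$, freezing $S$ freezes $\zeta$, and the value is
\[
  \tfrac12 P(\gamma=1\mid\delta=1)+\tfrac12 P(\gamma=1\mid \delta\vee\gamma=1)
  =\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac23=\tfrac7{12}.
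\]
In $\mathcal M_1$, the bit $\alpha$ is independent of $(\zeta,\gamma,\delta)$ and hence of $(X,\gamma)$. The value is
\[
  P(\gamma=1\mid X=1)=\frac{3/8}{5/8}=\tfrac35\neq\tfrac7{12}. \qedhere
\]
\end{proof}

\begin{remark}[Strictly positive distributions]
Requiring $P(v)>0$ for all $v$ does not restore identifiability. Extend each private exogenous variable so that, independently with probability $\varepsilon$, it makes its child take a uniformly random value. The bit that $V_*$ receives in place of $\beta$ depends only on the exogenous coordinates other than $\alpha$. So in both models $\zeta$ is a fair bit independent of those coordinates, and $V$ is the same function of them and $\zeta$. The laws of $V$ still agree and are now strictly positive. The two values above vary continuously with $\varepsilon$, because $P(x\mid S)\geq 1/2$, so they remain different for small $\varepsilon>0$.
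\end{remark}

\subsection{Proof of Cor.~\ref{cor}}
\begin{proof}
By Thm.~\ref{thm:id}, identifiability is equivalent to $S$ being closed. If all members of $W_S$ are confounders, then $W_S\subseteq\mathrm{AS}(S)$ and all exogenous ancestors of $W_S$ lie in $T$. By Eq.~\ref{eq:pb} they lie in $S$, so $S$ is closed. Conversely, let $S$ be closed and $V_*\in W_S$. The private parent of $V_*$ lies in $S\subseteq B$. Hence $V_*\ne X$, and $V_*$ has a directed path to $Y$ avoiding $X$. As $V_*$ is an ancestor of $X$, it is a confounder.
\end{proof}

\section{Examples}\label{app:ex}

Both examples use the diagram of \cite[Apps.~B.3 and~B.4]{PB}. Apart from private parents, its edges are
\[
  Z_1\leftarrow U_{1X}\to X\leftarrow U_{2X}\to Z_2,\qquad X\to Y,\qquad Z_1\to Y,\qquad Z_2\to Y.
\]
Here $T=\{U_{1X},U_{2X}\}$. The set $S=\{U_{1X}\}$ has $\mathrm{AS}(S)=\{Z_1\}$ and satisfies Eq.~\ref{eq:pb}. We take $x=1$ and write $\E[Y\mid x^S]$ for the mean of $P(y\mid x^S)$.

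\begin{example}[Counterexample to the anchor set condition]
Let $\alpha,\beta,\gamma,\delta,\eta$ be independent fair bits, with $U_{1X}=(\alpha,\eta)$, $U_{2X}=\gamma$ and $U_X=(\beta,\delta)$. With $\zeta$ as in Eq.~\ref{eq:zeta}, put
\[
  Z_1=\eta,\qquad Z_2=\gamma,\qquad X=\delta\vee(\zeta\wedge\gamma),\qquad Y=X+Z_1+Z_2 .
\]
The vector $(\zeta,\gamma,\delta,\eta)$ is uniform in both models, so their observational laws agree. By the computation in the proof of Thm.~\ref{thm:id}(c), $\E[Y\mid x^S]$ equals $\frac32+\frac7{12}$ in $\mathcal M_0$ and $\frac32+\frac35$ in $\mathcal M_1$. The total spurious effect on the mean is $\frac1{10}$ in both. It splits as $\frac1{60}+\frac1{12}$ in the first model and as $0+\frac1{10}$ in the second.
\end{example}

\begin{example}[The step that fails]
The proof in \cite[App.~A.5]{PB} claims that $X$ and the anchor set separate $S$ from $Y$, and concludes here that $P(y\mid x^S)=\sum_{z_1}P(y\mid x,z_1)P(z_1)$. However, conditioning on $X$ opens the path $U_{1X}\to X\leftarrow U_{2X}\to Z_2\to Y$. The discrepancy already appears in the model of \cite[App.~B.3]{PB}, where all exogenous variables are fair bits and
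\[
  Z_1=U_1\wedge U_{1X},\quad Z_2=U_2\vee U_{2X},\quad X=U_X\wedge(U_{1X}\vee U_{2X}),\quad Y=X+Z_1+Z_2 .
\]
There $\E[Y\mid x^S]=\frac{17}{8}$, as correctly computed in \cite{PB}, whereas adjusting for $Z_1$ gives $\frac14\cdot\frac{11}4+\frac34\cdot\frac{15}8=\frac{67}{32}$.
\end{example}

\end{document}
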